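# Optimal model checks for the volatility under small microstructure noise with arbitrary dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test parametric hypotheses for the volatility from $n$ high frequency observations, without a stochastic model for the noise. The noise is only required to be non-anticipating and of known size at most $\omega_n$, either uniformly or in a local $L^p$ mean with $p\ge2$, where $\omega_n\to0$ and $n^{2/3}\omega_n\to\infty$. For linear families of smooth, bounded and non-degenerate local volatility functions we find the exact envelope of the worst-case conditional power against local alternatives. The rate is $\omega_n^{1/2}$ and the relevant distance from the hypothesis is an $L^4$ distance. The noise class enters through its least Fisher information, which is $\pi^2$ for bounded noise. Randomised tests based on a nonlinear filter come arbitrarily close to the envelope. The same filter gives equal-tailed confidence intervals for the integrated volatility whenever the volatility is a positive continuous Itô process. Their length comes arbitrarily close to a lower bound that holds in these local volatility models.

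**Keywords:** Fisher information; goodness-of-fit test; microstructure noise; power envelope; robustness; stable convergence

## 1. Introduction

Derivative prices and hedging strategies are computed from a parametric model for the volatility, so one would like to check such a model against high frequency data. Dette and Podolskij [8] did this for exact observations of a diffusion. Vetter and Dette [23] showed that microstructure noise ruins both the level and the consistency of that test, and they repaired it by pre-averaging [14]. Later work has added adaptivity (Bull [5]) and, for the hypothesis of constant volatility, sharp constants (Brutsche and Riepl [4]).

With noisy data such a check examines two models at once, because the noise is modelled too. In [23] it is i.i.d. and independent of the efficient price, and in [5] it is conditionally centred. Rounding errors are neither, and empirical noise is serially dependent and correlated with the price [12]. Many other noise models have been studied, including Markov kernels [19], rounding [22], endogenous errors [18], serially dependent errors [7, 15] and fractional errors [6]. Each prescribes a mechanism or a dependence structure. The efficiency bounds of Gloter and Jacod [10] and Reiß [21] are for independent Gaussian errors.

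A rejection may therefore be the fault of the noise model. What one knows about the noise with some confidence is its size, for instance half the bid-ask spread. We determine how well a volatility model can be checked if nothing else is used.

An example shows the difficulty. Let the efficient price be a Brownian motion $W$ and let the errors be bounded by $\omega$. For a constant $r>0$, the solution of
$$
d\xi_t=\frac{r}{\sqrt\omega}\,dW_t-\frac{\pi r^2}{2\omega}\tan\Big(\frac{\pi\xi_t}{2}\Big)dt,\qquad \xi_0=0,
$$
stays in $(-1,1)$. We have
$$
W+\omega\xi=X'-\omega\xi,\qquad X'_t=(1+2r\sqrt\omega)\,W_t-\pi r^2\int_0^t\tan\Big(\frac{\pi\xi_s}{2}\Big)ds. \tag{1.1}
$$
The same data thus arise from volatility $1$ and from volatility $1+2r\sqrt\omega$. The squared $L^2$ norm of the drift of $X'$ tends to $\pi^2r^4$ as $\omega\to0$. By Girsanov's theorem, the two volatilities are asymptotically no easier to tell apart than $\mathcal N(0,1)$ and $\mathcal N(\pi r^2,1)$, however often the price is observed.

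The rate $\sqrt\omega$ is easily reached by sampling at distance $\omega$. Our main result, Theorem 2, says that the construction (1.1) is *exactly* least favourable among all non-anticipating noise. For the linear hypotheses of [23], under the assumptions of Sections 2 and 3, the best conditional power that can be guaranteed against a perturbation $\sqrt\omega\,h$ of the squared volatility is
$$
\Phi\bigg(\frac{\pi}{16}\min_{\vartheta}\Big(\int_0^1\frac{(h-\sum_j\vartheta_j\sigma_j^2)^4(t,X_t)}{\sigma_t^6}\,dt\Big)^{1/2}-z_{1-\alpha}\bigg).
$$
Here $\Phi$ is the standard normal distribution function and $z_{1-\alpha}$ its quantile. If only a $p$th moment of the noise is controlled, $\pi^2$ is replaced by the least Fisher information under that constraint. To approach the bound we replace pre-averaging by a nonlinear filter. For bounded noise, smooth realised kernels give confidence intervals that are too long by a factor of at least $(2\pi)^{1/4}$.

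Several ingredients come from elsewhere. The process $\xi$ is the optimal Markovian pursuit of a Brownian motion found by Lifshits and Setterqvist [20], who also saw its link to the least Fisher information on an interval. Least informative distributions entered statistics with Huber [13]. Adding the worst-case bias to a critical value follows Donoho [9] and Armstrong and Kolesár [2]. Moment conditions derived from a generator go back to Hansen and Scheinkman [11]. To our knowledge, the estimator and the matching statistical bounds are new.

Sections 2 and 3 contain the testing problem, the assumptions and the estimator. The main results are in Section 4, and Section 5 treats confidence intervals. The proofs are collected in the Appendix.

## 2. Parametric hypotheses and arbitrary noise

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\le1},P)$ which satisfies the usual conditions, has $\mathcal F=\mathcal F_1$ and carries a Brownian motion $W$. To include local alternatives, the efficient price
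$$
X^n_t=x_0+\int_0^ta^n_s\,ds+\int_0^t\sigma^n_s\,dW_s
$$
may depend on $n$. We observe
$$
Z_i=X^n_{t_i}+\omega u_i,\qquad t_i=i/n,\quad i=0,\dots,n,
$$
where $\omega=\omega_n$ is known. Throughout the paper
$$
\omega\to0,\qquad n\omega^{3/2}\to\infty. \tag{2.1}
$$
This includes the design $n\omega^2=\text{const}$ used in the simulations of [23].

Fix $p\in[2,\infty]$ with conjugate exponent $q$. An array $u_i=u_i^n$ is called *admissible noise* if each $u_i$ is $\mathcal F_{t_i}$-measurable and
$$
\begin{aligned}
&|u_i|\le1\ \text{ for all } i&&(p=\infty),\\
&\frac1n\sum_{s\le t_i\le t}|u_i|^p\le t-s+o_P(1)\ \text{ for all } 0\le s<t\le1&&(p<\infty).
\end{aligned}\tag{2.2}
$$
The measurability condition only says that a quoted price is known when it is quoted. The noise may be biased, non-stationary and dependent on the whole past. It may also be designed against the test in use.

Let $\mathcal V$ be the set of bounded functions on $[0,1]\times\mathbb R$ with bounded continuous derivatives up to order two. For known $\sigma_1^2,\dots,\sigma_d^2\in\mathcal V$ put $v_\theta=\sum_j\theta_j\sigma_j^2$. The hypothesis is
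$$
H_0:\quad(\sigma^n_t)^2=v_{\theta_n}(t,X^n_t)\ \text{ for all } t,\quad\text{for a bounded sequence }\theta_n\in\mathbb R^d .
$$

A test $\varphi_n$ is a measurable function of $Z_0,\dots,Z_n$ with values in $[0,1]$. Since the limits below are mixed normal, we define level and power conditionally, as for the strong asymptotic size in [1]. The test has *level $\alpha$ along* $(X^n)$ if
$$
\limsup_n E[\varphi_n1_A]\le\alpha P(A) \tag{2.3}
$$
for every $A\in\mathcal F$ and every admissible noise. It *guarantees the power* $\beta$ along $(X^n)$, where $\beta$ is a random variable in $[0,1]$, if
$$
\liminf_n E[\varphi_n1_A]\ge E[\beta1_A]
$$
for every $A\in\mathcal F$ and every admissible noise. A *level $\alpha$ test of $H_0$* has level $\alpha$ along all sequences that satisfy $H_0$ and the following assumption.

## 3. Assumptions and definitions

**Assumption (A).** We have
$$
(\sigma^n_t)^2=(\sigma^n_0)^2+\int_0^t\tilde a^n_s\,ds+\int_0^t\tilde\sigma^n_s\,dW_s+\tilde M^n_t,
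$$
where $\tilde M^n$ is a continuous local martingale orthogonal to $W$ with $d\langle\tilde M^n\rangle_t=\tilde v^n_t\,dt$. The suprema of $|a^n|$, $|\tilde a^n|$, $|\tilde\sigma^n|$ and $\tilde v^n$ over $[0,1]$ are $O_P(1)$. In probability, $a^n$ and $\tilde\sigma^n$ converge in $L^1[0,1]$, and $\sigma^n$ converges uniformly to a strictly positive process $\sigma$.

Then $X^n$ converges uniformly in probability to a process $X$ with volatility $\sigma$. We write
$$
C^n_t=\int_0^t(\sigma^n_s)^2ds,\qquad C_t=\int_0^t\sigma_s^2\,ds .
$$
Assumption (A) covers fixed stochastic volatility models, such as a Heston model with positive variance. It also covers the following local models. Fix a bounded Lipschitz function $a$. For $v,h\in\mathcal V$ with $\inf v>0$ and $n$ large, let $X^n[v,h]$ be the solution of
$$
dX^n_t=a(t,X^n_t)\,dt+(v+\sqrt\omega\,h)^{1/2}(t,X^n_t)\,dW_t,\qquad X_0^n=x_0 .
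$$
Its limit $X$ does not depend on $h$, and $\sigma_t^2=v(t,X_t)$.

For a probability density $f$ on $\mathbb R$ let $I(f)=4\int((\sqrt f)')^2$ be its Fisher information, and set
$$
\mathcal I_p=\inf\Big\{I(f):\int|x|^pf\le1\Big\},\qquad \mathcal I_\infty=\inf\{I(f):\operatorname{supp}f\subset[-1,1]\}.
$$
Thus $\mathcal I_2=1$ and $\mathcal I_\infty=\pi^2$.

Our estimator depends on two odd $C^3$ functions $b$ and $H$. Both are constant on some half-line $[R,\infty)$, and $b(R)<0$. Let $f$ be the probability density proportional to $\exp(2\int_0^xb)$, and let $\mathcal LF=\frac12F''+bF'$. We call $(b,H)$ a *filter pair* if
$$
\frac12\int H'f=1,\qquad\int|\mathcal LH|^qf\le1, \tag{3.1}
$$
and we put $\tau^2=\int H^2f$.

**Lemma 1.** *For every $\eta>0$ there is a filter pair with $\tau\le2\,\mathcal I_p^{-1/2}+\eta$.*

For $p=\infty$ these pairs are smoothed truncations of $b(x)=-\frac\pi2\tan\frac{\pi x}2$ and $H(x)=\frac2\pi\tan\frac{\pi x}{2}$.

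Let $k=\lceil n\omega^{4/3}\rceil$, $l=\lceil n\omega\rceil$ and $m=\lceil n\omega^{2/3}\rceil$. A pilot estimator of the squared volatility is
$$
c_i=\max\Big\{\omega,\ \frac{n}{k(m-k)}\sum_{r=(j-1)m+k}^{jm-1}(Z_r-Z_{r-k})^2\Big\},\qquad jm\le i<(j+1)m,\quad j\ge1 .
$$
For a tuning constant $\mu>0$ put $\lambda=\sqrt\omega/\mu$. Let $\hat X_m$ be the mean of $Z_{m-l+1},\dots,Z_m$, and define recursively
$$
D_i=\frac{Z_i-\hat X_i}{\lambda},\qquad\hat X_{i+1}=\hat X_i-\frac{c_i}{n\lambda}\,b(D_i),\qquad i\ge m. \tag{3.2}
$$
The smoothed price $\hat X$ pursues the data, and $D$ is the rescaled gap between them. If the pilot is correct, $D$ has approximately the stationary density $f$. Departures from this density are used to correct the pilot:
$$
\hat C_t(\mu)=\frac1n\sum_{m\le i<nt}c_i\Big\{1-\frac12H'(D_i)-b(D_i)H(D_i)\Big\}. \tag{3.3}
$$

Finally, for $v\in\mathcal V$ set
$$
\hat B_t(v)=\frac1n\sum_{i<nt}v(t_i,Z_i),\qquad B^n_t(v)=\int_0^tv(s,X^n_s)\,ds .
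$$
Since $v$ is Lipschitz,
$$
\sup_t|\hat B_t(v)-B^n_t(v)|=O_P(\omega+n^{-1/2})=o_P(\sqrt\omega). \tag{3.4}
$$

## 4. Goodness-of-fit tests and their power envelope

No central limit theorem can hold for all admissible noise. Its place is taken by a decomposition into a mixed normal part and a bias with an explicit bound.

**Theorem 1.** *Assume (2.1) and (A), and let the noise be admissible. Then*
$$
\omega^{-1/2}\big(\hat C_t(\mu)-C^n_t\big)=M^n_t(\mu)+R^n_t(\mu),\qquad M_0^n(\mu)=R_0^n(\mu)=0,
$$
*with the following properties.*

(i) *The bias satisfies*
$$
\sup_{s\le t}\big\{|R^n_t(\mu)-R^n_s(\mu)|-\mu(C_t-C_s)\big\}\xrightarrow{P}0 .
$$

(ii) *Let $0=s_0<\dots<s_N=1$ and $\mu_1,\dots,\mu_N>0$. The process $\sum_j\int_0^\cdot1_{(s_{j-1},s_j]}\,dM^n(\mu_j)$ converges stably in $C[0,1]$. Given $\mathcal F$, the limit is centred Gaussian with independent increments, and its variance grows at rate $\tau^2\mu_j^{-2}\sigma_t^2$ on $(s_{j-1},s_j]$.*

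A Kolmogorov–Smirnov type test in the spirit of [23] follows at once. Let $w_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\sup_{t\le1}|W_t|$, and reject $H_0$ if
$$
\inf_\theta\sup_t\big|\hat C_t(\mu)-\hat B_t(v_\theta)\big|>\sqrt\omega\Big(\mu|\hat C_1(\mu)|+w_{1-\alpha}\frac\tau\mu|\hat C_1(\mu)|^{1/2}\Big). \tag{4.1}
$$

**Corollary 1.** *The test (4.1) is a level $\alpha$ test of $H_0$. Suppose that (A) holds, that the functions $t\mapsto\sigma_j^2(t,X_t)$ are almost surely linearly independent, and that*
$$
\omega^{-1/2}\inf_\theta\sup_t|C^n_t-B^n_t(v_\theta)|\xrightarrow{P}\infty .
$$
*Then its power tends to one for every admissible noise.*

We now turn to alternatives at the critical distance $\sqrt\omega$. For $\theta$ with $\inf v_\theta>0$ and $h\in\mathcal V$, let $X$ be the limit of $X^n[v_\theta,h]$ and put
$$
\Gamma=\frac{\sqrt{\mathcal I_p}}{16}\min_{\vartheta\in\mathbb R^d}\Big(\int_0^1\frac{(h-v_\vartheta)^4}{v_\theta^3}(t,X_t)\,dt\Big)^{1/2}.
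$$

**Theorem 2.** *Assume (2.1). Let $\inf v_\theta>0$ and $h\in\mathcal V$. Suppose that $\sigma_1^2,\dots,\sigma_d^2,h$, evaluated at $(t,X_t)$, are almost surely linearly independent functions of $t$.*

(a) *If a level $\alpha$ test of $H_0$ guarantees the power $\beta$ along $X^n[v_\theta,h]$, then*
$$
\beta\le\Phi(\Gamma-z_{1-\alpha})\quad\text{almost surely}.
$$

(b) *For every $\delta>0$ there is a level $\alpha$ test of $H_0$ which guarantees along $X^n[v_\theta,h]$ a power $\beta$ with*
$$
E\big[\Phi(\Gamma-z_{1-\alpha})-\beta\big]\le\delta .
$$

The shift $\Gamma$ is quadratic in $h$, whereas it would be linear in a regular experiment. The reason is that a larger deviation can afford a larger bias, and can therefore be examined on a finer time scale. For the same reason the $L^2$ projection of [8, 23] gives way to a weighted $L^4$ projection. For the hypothesis of a constant squared volatility $\theta$, bounded noise and $h=h(t)$, we get
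$$
\Gamma=\frac{\pi}{16\,\theta^{3/2}}\min_\vartheta\|h-\vartheta\|_{L^4}^2 .
$$

The tests in (b) are explicit. Fix $N>d$, $\eta>0$ and a filter pair as in Lemma 1. Write $\Delta_j$ for the increment over $((j-1)/N,j/N]$, and put $\check C_j=\Delta_j\hat C(1)$. Accept $H_0$ unless all $\check C_j$ are positive and the matrix with rows
$$
\big(\Delta_j\hat B(\sigma_1^2),\dots,\Delta_j\hat B(\sigma_d^2),\Delta_j\hat B(h)\big),\qquad j=1,\dots,N, \tag{4.2}
$$
has smallest singular value larger than $\eta$. In that case let $\hat\vartheta$ minimise $\sum_j(\Delta_j\hat B(h-v_\vartheta))^4/\check C_j^3$, and set
$$
\hat x_j=\frac{\Delta_j\hat B(h-v_{\hat\vartheta})}{\check C_j},\qquad\hat\mu_j=\eta\Big\lceil\frac{|\hat x_j|}{4\eta}+\zeta\Big\rceil .
$$
Here $\zeta$ is an independent uniform variable on $(0,1)$, which serves only to break ties. Reject if
$$
\frac1{\sqrt\omega}\sum_j\hat x_j^3\,\Delta_j\hat C(\hat\mu_j)>\sum_j|\hat x_j|^3\hat\mu_j\check C_j+z_{1-\alpha}\,\tau\Big(\sum_j\hat x_j^6\hat\mu_j^{-2}\check C_j\Big)^{1/2}. \tag{4.3}
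$$

## 5. Confidence intervals for the integrated volatility

A possibly randomised interval $[\underline C_n,\overline C_n]$ is called *valid along* $(X^n)$ if each of the events $\{C^n_1<\underline C_n\}$ and $\{C^n_1>\overline C_n\}$ satisfies
$$
\limsup_nP(\,\cdot\,\cap A)\le\frac\alpha2P(A)
$$
for all $A\in\mathcal F$ and all admissible noise. It has *length at most* $\Lambda'$ along $(X^n)$, for a random variable $\Lambda'\ge0$, if $\overline C_n-\underline C_n\le\sqrt\omega\,(\Lambda'+o_P(1))$ for all admissible noise. Put
$$
\Lambda=4\,(2z_{1-\alpha/2})^{1/2}\,\mathcal I_p^{-1/4}\,C_1^{3/4}.
$$

**Theorem 3.** *Assume (2.1).*

(a) *For every $\delta>0$ there is an interval which is valid and has length at most $(1+\delta)\Lambda$ along every sequence satisfying (A).*

(b) *Let $v\in\mathcal V$ with $\inf v>0$. If an interval is valid and has length at most $\Lambda'$ along $X^n[v,yv]$ for all $y\ge0$, then $\Lambda'\ge\Lambda$ almost surely.*

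So nothing is gained by knowing the volatility function up to a constant factor. As an illustration, let the noise be bounded by one per cent of $\sqrt{C_1}$. The asymptotic formula then gives a 95% interval with a half-length of about $0.22\,C_1$.

We compare this with the realised kernels of [3]. Let $\kappa$ be an even $C^2$ function with compact support and $\kappa(0)=1$, and put
$$
\hat C^\kappa=\sum_{i,j=1}^n\kappa\Big(\frac{i-j}{n\omega}\Big)(Z_i-Z_{i-1})(Z_j-Z_{j-1}).
$$
Pre-averaging estimators with a window of order $n\omega$ have this form, apart from edge terms and the correction for the noise variance.

**Proposition 1.** *Assume (2.1), $p=\infty$ and $X^n=W$. If $[\hat C^\kappa-y_1\sqrt\omega,\ \hat C^\kappa+y_2\sqrt\omega]$ is valid for constants $y_1,y_2$, then $y_1+y_2\ge(2\pi)^{1/4}\Lambda$.*

Our results do not cover jumps, noise that anticipates the price, or noise levels of order $n^{-2/3}$ and below.

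## Appendix: Proofs

Constants are denoted by $K$. We use two known facts.

**(F1)** ([16], Theorem IX.7.3.) Let $M^n$ be stochastic integrals with respect to $W$. Suppose that $\langle M^n\rangle_t\to\int_0^t\Sigma_s\,ds$ and $\langle M^n,W\rangle_t\to0$ in probability for all $t$. Then $M^n$ converges stably in $C[0,1]$. Given $\mathcal F$, the limit is centred Gaussian with independent increments and variance $\int_0^t\Sigma_s\,ds$.

**(F2)** ([17], Chapter 23.) Let $\psi\in C^2[-R,R]$ be positive inside the interval and zero at its ends, with $\int\psi^2=1$. The diffusion $\Xi$ with unit volatility, drift $\psi'/\psi$ and $\Xi_0=0$ has scale density $\psi^{-2}$, which is not integrable at either end, and a finite speed measure. Hence it never reaches $\pm R$, and $T^{-1}\int_0^TG(\Xi_s)\,ds\to\int G\psi^2$ almost surely whenever $\int|G|\psi^2<\infty$.

### A.1. Proof of Lemma 1

For $p=\infty$ let $\psi_*(x)=\cos(\pi x/2)$ on $(-1,1)$. For $p<\infty$ let $\psi_*$ be the positive, even, $L^2$-normalised ground state
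$$
\psi_*''=(a_p|x|^p-e_p)\psi_*,
$$
where $a_p>0$ is fixed by a dilation so that $\int|x|^p\psi_*^2=1$. As $p\ge2$, the function $\psi_*$ is $C^4$.

In both cases the variational characterisation of the lowest eigenvalue gives $\mathcal I_p=4\int\psi_*'^2$. For $p<\infty$, stationarity of the energy under dilations gives $pa_p=\mathcal I_p/2$. Put
$$
f_*=\psi_*^2,\qquad b_*=\frac{\psi_*'}{\psi_*},\qquad H_*=-\frac{4b_*}{\mathcal I_p},\qquad J_*=\frac{f_*H_*'}2=\frac{2(\psi_*'^2-\psi_*\psi_*'')}{\mathcal I_p}.
$$
Then $\int H_*^2f_*=4/\mathcal I_p$ and $\int J_*=1$. If $p=\infty$, then $J_*=1/2$. If $p<\infty$, then $J_*'=-|x|^{p-1}\operatorname{sgn}(x)f_*$, so the integrable function $J_*$ decreases to zero in $|x|$.

There are even $C^2$ functions $J$ with compact support in $\{\psi_*>0\}$ such that
$$
0\le J\le J_*,\qquad\int|J'/f_*|^qf_*\le1,
$$
and $\int J$ is arbitrarily close to one. For $p=\infty$ take $J$ unimodal, so that $\int|J'|=2\max J\le1$. For $p<\infty$ take $J=\chi(J_*)$, where $\chi$ is smooth, vanishes near zero, has $0\le\chi'\le1$ and approximates the identity. The bound then follows from $(p-1)q=p$.

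Set $H(x)=\int_0^x2J/f_*$. This function is bounded, and $|H|\le|H_*|$ on $\{\psi_*>0\}$. Let $b=b_*$ on the support $[-R_0,R_0]$ of $J$. Continue $b$ to an odd $C^3$ function that is eventually a negative constant, and put $\tilde f=f_*(0)\exp(2\int_0^xb)$. If $b$ drops steeply enough beyond $R_0$, the integral of $(1+H^2)\tilde f$ outside $[-R_0,R_0]$ is as small as we like.

Now $\mathcal LH=J'/f_*$ on $[-R_0,R_0]$ and $\mathcal LH=0$ elsewhere. Along a suitable sequence of choices we therefore have
$$
\int\tilde f\to1,\qquad\frac12\int H'\tilde f\to1,\qquad\int|\mathcal LH|^q\tilde f\le1,\qquad\limsup\int H^2\tilde f\le\frac4{\mathcal I_p}.
$$
Normalise $\tilde f$, and multiply $H$ by a constant so that the first condition in (3.1) holds. The dilation $(b,H)\mapsto(s^{-1}b(\cdot/s),\,sH(\cdot/s))$ preserves that condition, divides $\|\mathcal LH\|_{L^q(f)}$ by $s$ and multiplies $\tau$ by $s$. A dilation with $s\to1$ therefore gives the second condition and the claim. $\square$

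### A.2. Proof of Theorem 1

Write $\nu_t=(\sigma^n_t)^2$, and let $\underline t=t_i$ for $t\in[t_i,t_{i+1})$. We regard $c$, $u$ and $D$ as right-continuous step functions of time. Integrals and suprema that involve $c$ or the filter start at $t_m=O(\omega^{2/3})$.

We use repeatedly that a continuous local martingale starting at zero with quadratic variation $O_P(r_n^2)$ is uniformly $O_P(r_n)$. When taking moments of $X^n$ and $\nu$, we assume by localisation that their coefficients are bounded. In particular, the Hölder constant of $X^n$ of order $3/7$ is $O_P(1)$. By Hölder's inequality, (2.2) always holds with $p=2$.

**Lemma 2.** *We have $\sup|c-\nu|=o_P(1)$ and $\int(c-\nu)^2=O_P(\omega^{2/3})$. The total variation of $c$ is $O_P(\omega^{-1/3})$.*

*Proof.* Let $c^{(j)}$ be the second argument of the maximum defining $c_{jm}$. Let $\tilde c^{(j)}$ be the same expression with $X^n$ in place of $Z$.

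By Itô's formula, $\tilde c^{(j)}$ is a weighted mean of $\nu$ over $[t_{(j-1)m},t_{jm}]$ plus an integral over that interval with respect to $X^n$. The integrand has $L^4(P)$ norm at most $K(n/m)\sqrt{k/n}$. The Burkholder inequality gives
$$
\Big\|\sup_{|t-t_{jm}|\le m/n}|\tilde c^{(j)}-\nu_t|\Big\|_{L^4(P)}\le K\big(\sqrt{k/m}+\sqrt{m/n}\big)\le K\omega^{1/3}.
$$
There are $O(\omega^{-2/3})$ blocks. So the maximum of these suprema is $o_P(1)$, and the sum of their squares is $O_P(1)$.

Since $km\ge n^2\omega^2$, Minkowski's inequality yields
$$
\big(\sqrt{c^{(j)}}-\sqrt{\tilde c^{(j)}}\big)^2\le\frac Kn\sum_{(j-1)m\le r<jm}u_r^2 .
$$
By (2.2), the right-hand sides have sum $O_P(1)$. Their maximum is $o_P(1)$, as one sees by covering $[0,1]$ with finitely many short overlapping intervals.

Hence the numbers $\sup_{|t-t_{jm}|\le m/n}|c^{(j)}-\nu_t|$ also have maximum $o_P(1)$ and sum of squares $O_P(1)$. In particular, the truncation at $\omega$ is inactive with probability tending to one. The first two claims follow. The third follows from $\sum_j(c^{(j+1)}-c^{(j)})^2=O_P(1)$ and the Cauchy–Schwarz inequality. $\square$

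In particular, $\sup c$ and $\sup1/c$ are $O_P(1)$. Interpolate $\hat X$ linearly between the times $t_i$. The result is adapted, because $\hat X_{i+1}$ is $\mathcal F_{t_i}$-measurable. Thus $Y=(X^n-\hat X)/\lambda$ is an Itô process *whatever the noise*:
$$
dY=\lambda^{-1}dX^n+\lambda^{-2}c\,b(D)\,dt .
$$
It differs from the observed gap by
$$
\epsilon_t:=D_t-Y_t=\mu\sqrt\omega\,u_t+(Y_{\underline t}-Y_t).
$$
Now $|Y_t-Y_{\underline t}|\le\lambda^{-1}|X^n_t-X^n_{\underline t}|+O_P(1/(n\omega))$ uniformly in $t$. With (2.1) this gives
$$
\sup_t|Y_t-Y_{\underline t}|=o_P(1),\qquad\int(Y_t-Y_{\underline t})^2dt=O_P\Big(\frac1{n\omega}\Big)=o_P(\sqrt\omega),\qquad\int\epsilon^2=o_P(\sqrt\omega). \tag{A.1}
$$
For $F\in C^2$, Itô's formula can be arranged as
$$
c\,\mathcal LF(Y)\,dt=\lambda^2dF(Y)-\lambda F'(Y)\,dX^n-\tfrac12(\nu-c)F''(Y)\,dt-c\,\big(b(D)-b(Y)\big)F'(Y)\,dt. \tag{A.2}
$$

**Lemma 3.** (a) *We have $\sup|Y|=O_P(\omega^{-1/8})$.*

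(b) *Let $G$ be bounded and continuous, and put $\bar G=\int Gf$. If $w^n\to w$ in $L^1[0,1]$ in probability, then*
$$
\int^tw^n\,G(Y)\,ds\to\bar G\int_0^tw\,ds
$$
*uniformly in $t$, in probability.*

*Proof.* (a) The mean of the $l$ noise terms in $\hat X_m$ is at most $\omega(l^{-1}\sum u_i^2)^{1/2}=O_P(\sqrt\omega)$ in absolute value. The price moves by $O_P(\sqrt\omega)$ over these observations. Hence $Y_{t_m}=O_P(1)$.

Work on the event $\sup|Y_t-Y_{\underline t}|\le1$. If $Y\ge R+2$, then $D\ge R$ unless $\mu\sqrt\omega|u|>1$. In either case $b(D)\le-|b(R)|+K\omega u^2$. So if $Y\ge R+2$ on an interval $[s,t]$ of length $\lambda^2x$, then
$$
Y_t-Y_s\le O_P(1)\,\lambda^{-1/7}x^{3/7}-|b(R)|(\inf c)\,x+K(\sup c)\int u^2 .
$$
The supremum of the right-hand side over $x\ge0$ is $O_P(\lambda^{-1/4})$. Negative values of $Y$ are treated in the same way.

(b) Define $F$ by $F(0)=0$ and
$$
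F'(y)=\frac2{f(y)}\int_{-\infty}^y(G-\bar G)f. \tag{A.3}
$$
Then $\mathcal LF=G-\bar G$. Since $f$ is an exponential function on each tail, $F'$ is bounded. So is $F''=2(G-\bar G)-2bF'$.

After integration, the four terms on the right of (A.2) are uniformly $o_P(1)$, by (a), Lemma 2 and (A.1). This proves the claim for $w^n=c$, and hence for $c$ times a step function. The general case follows because $G$ is bounded, $c\to\sigma^2$, and $w/\sigma^2$ is an $L^1$ limit of step functions. $\square$

The next lemma shows that the pilot has no first order effect.

**Lemma 4.** *Uniformly in $t$,*
$$
\int^t\big(\tfrac12H'(Y)-1\big)(\nu-c)\,ds=o_P(\sqrt\omega).
$$

*Proof.* Take $F$ from (A.3) with $G=H'/2$, so that $\bar G=1$. As $G$ and $f$ are even, $F'$ is odd. Put $\rho=\nu/c-1$. By Lemma 2, $\|\rho\|_{L^2}=O_P(\omega^{1/3})$.

Integrating $\rho$ against (A.2) produces the integral in question on the left. The second, third and fourth terms on the right are $O_P(\omega^{5/6})$, $O_P(\omega^{2/3})$ and $o_P(\omega^{7/12})$, respectively.

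For the first term we integrate by parts, using $d\rho=c^{-1}d\nu+\nu\,d(1/c)$:
$$
\lambda^2\int\rho\,dF(Y)=\lambda^2\big[\rho F(Y)\big]-\lambda^2\int F(Y)\,d\rho-\lambda\int F'(Y)\frac{\sigma^n\tilde\sigma^n}{c}\,ds .
$$
Since $|F(y)|\le K|y|$, Lemmas 2 and 3(a) bound the first two summands by $O_P(\omega^{1-1/8-1/3})=o_P(\sqrt\omega)$. The last is $o_P(\lambda)$ by Lemma 3(b), because $\int F'f=0$. $\square$

We can now prove the theorem. Let $F(y)=\int_0^yH$ and $G=\mathcal LF=\frac12H'+bH$. At grid times $t$, (3.3) reads
$$
\hat C_t(\mu)=\int^tc\,(1-G(D))\,ds .
$$
Expand $G(D)$ and $b(D)$ to first order around $Y$, and insert (A.2). Using $G'-b'H=\mathcal LH$, we obtain
$$
\begin{aligned}
\hat C_t(\mu)={}&\int^t\big\{c+\tfrac12H'(Y)(\nu-c)\big\}ds+\lambda\int^tH(Y)\,dX^n-\int^tc\,\epsilon\,\mathcal LH(Y)\,ds\\
&-\lambda^2\big(F(Y_t)-F(Y_{t_m})\big)+O_P\Big(\int\epsilon^2\Big).
\end{aligned}
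$$
The second line is $o_P(\sqrt\omega)$ by Lemma 3(a) and (A.1). The first integral is $C^n_t+o_P(\sqrt\omega)$ by Lemma 4. The drift part of the second term is $o_P(\sqrt\omega)$ by Lemma 3(b), as $H$ is odd.

It remains to remove the part $Y_{\underline s}-Y_s$ of $\epsilon_s$ from the third term. As $\mathcal LH$ is Lipschitz, (A.1) allows us to replace $\mathcal LH(Y_s)$ by $\mathcal LH(Y_{\underline s})$ in this part. Moreover,
$$
\int_{t_i}^{t_{i+1}}(Y_s-Y_{t_i})\,ds=\lambda^{-1}\int_{t_i}^{t_{i+1}}(t_{i+1}-s)\,dX^n_s+O_P\Big(\frac1{n^2\omega}\Big)
$$
uniformly in $i$. The total contribution is therefore $O_P(1/(n\lambda)+1/(n\omega))=o_P(\sqrt\omega)$.

Passing from grid times to all times changes each term by $o_P(\sqrt\omega)$. So the decomposition of the theorem holds, uniformly in $t$, with
$$
M^n_t(\mu)=\frac1\mu\int^tH(Y)\sigma^n\,dW,\qquad R^n_t(\mu)=-\mu\int^tc\,u\,\mathcal LH(Y)\,ds+o_P(1).
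$$
By Lemma 3(b), $\langle M^n(\mu)\rangle_t\to\tau^2\mu^{-2}C_t$ and $\langle M^n(\mu),W\rangle_t\to0$. Now (F1) gives (ii).

For (i), bound $|u\,\mathcal LH|$ by $|\mathcal LH|$ if $p=\infty$, and by $|u|^p/p+|\mathcal LH|^q/q$ otherwise. Since $c$ converges uniformly to the continuous function $\sigma^2$, (2.2) gives $\int_s^tc|u|^p\le C_t-C_s+o_P(1)$ for $p<\infty$. Together with Lemma 3(b) and (3.1), this shows
$$
\int_s^tc\,|u\,\mathcal LH(Y)|\le C_t-C_s+o_P(1)
$$
for fixed $s<t$. The bound is uniform in $s$ and $t$, because the integrand is non-negative and $C$ is continuous. $\square$

### A.3. Proofs of Corollary 1 and of Theorems 2(b) and 3(a)

*Corollary 1.* Under $H_0$ insert $\theta=\theta_n$ in (4.1). By (3.4) and Theorem 1(i), the left-hand side is at most
$$
\sqrt\omega\,\big(\sup|M^n(\mu)|+\mu C_1+o_P(1)\big).
$$
Given $\mathcal F$, the stable limit of $\sup|M^n(\mu)|$ has $(1-\alpha)$-quantile $w_{1-\alpha}\tau\sqrt{C_1}/\mu$. This proves (2.3).

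Under linear independence the minimisers in (4.1) are $O_P(1)$. The left-hand side is then at least $\inf_\theta\sup_t|C^n_t-B^n_t(v_\theta)|-O_P(\sqrt\omega)$, while the right-hand side is $O_P(\sqrt\omega)$. $\square$

*Theorem 2(b).* Consider a sequence satisfying (A) with squared volatility function $v_{\theta_n}+y\sqrt\omega\,h$, where $y\in\{0,1\}$. The matrix (4.2) converges in probability. Let $\varsigma$ be the smallest singular value of its limit. On $\{\varsigma=0\}$ the rejection probability tends to zero.

On $\{\varsigma>0\}$ the limiting criterion for $\vartheta$ is strictly convex and coercive. So $\hat x$ converges in probability to a vector $x$, and $x\ne0$ because the limiting matrix has full rank. For all but countably many values of $\zeta$, the numbers $|x_j|/(4\eta)+\zeta$ are almost surely not integers. Fix such a value. With probability tending to one, $\hat\mu_j$ then equals an $\mathcal F$-measurable $\mu_j\in\eta\mathbb N$, and
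$$
|x_j|/4\le\mu_j\le|x_j|/4+2\eta. \tag{A.4}
$$

The normal equations for $\hat\vartheta$ say that $\sum_j\hat x_j^3\Delta_j\hat B(v_\vartheta)=0$ for all $\vartheta$. With (3.4) this gives
$$
\omega^{-1/2}\sum_j\hat x_j^3\Delta_jC^n\xrightarrow{P}yS_N,\qquad S_N=\sum_jx_j^4\Delta_jC .
$$
Put
$$
Q_1=\sum_j|x_j|^3\mu_j\Delta_jC,\qquad Q_2=\tau\Big(\sum_jx_j^6\mu_j^{-2}\Delta_jC\Big)^{1/2}>0 .
$$
Apply Theorem 1 separately on each of the countably many events on which $(\mu_j)$ is constant. The left-hand side of (4.3) is then the sum of $yS_N$, a term of absolute value at most $Q_1+o_P(1)$, and a term converging stably to a mixed $\mathcal N(0,Q_2^2)$ law. The right-hand side tends to $Q_1+z_{1-\alpha}Q_2$.

Integrate over $\zeta$ by Fatou's lemma. The case $y=0$ gives the level. The case $y=1$ gives the guaranteed power
$$
\beta=1_{\{\varsigma>\eta\}}\int_0^1\Phi\Big(\frac{S_N-2Q_1}{Q_2}-z_{1-\alpha}\Big)d\zeta .
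$$
By (A.4), $Q_2\le4\tau\sqrt{S_N}$, and $Q_1\to S_N/4$ as $\eta\to0$. By Lemma 1, the fraction has lower limit at least $\sqrt{\mathcal I_pS_N}/16$ as $\eta\to0$.

Finally let $N\to\infty$. By linear independence, $\varsigma>0$ for all large $N$, almost surely. The criteria minimised by $S_N$ are convex in $\vartheta$ and converge pointwise to the coercive integral in the definition of $\Gamma$. Their minima therefore converge, that is, $\sqrt{\mathcal I_pS_N}/16\to\Gamma$. By Fatou's lemma, it suffices to choose $N$ large and then $\eta$ small. $\square$

*Theorem 3(a).* Let $z=z_{1-\alpha/2}$ and $\check C=\max\{\hat C_1(1),\omega\}$. Put
$$
\mu^*=(z\tau)^{1/2}\check C^{-1/4},\qquad\hat\mu=\exp\big(\eta\lceil\eta^{-1}\log\mu^*+\zeta\rceil\big).
$$
Take the interval with centre $\hat C_1(\hat\mu)$ and half-length $\sqrt\omega\,(\hat\mu\check C+z\tau\check C^{1/2}/\hat\mu)$.

As above, $\hat\mu$ agrees with probability tending to one with an $\mathcal F$-measurable variable taking countably many values. Theorem 1 therefore gives validity. The length is at most $4e^{2\eta}(z\tau)^{1/2}C_1^{3/4}$, and Lemma 1 completes the proof. $\square$

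### A.4. Proofs of Theorems 2(a) and 3(b)

Let $\psi$ be as in (F2), with $R=1$ if $p=\infty$ and with $\int|x|^p\psi^2\le1$ otherwise. Then $I=4\int\psi'^2$ can be made arbitrarily close to $\mathcal I_p$. For $p=\infty$ take $\psi=\psi_*$. For $p<\infty$ normalise $\psi_*(x)\cos(\pi x/(2R))$ and let $R\to\infty$. The cosine factor decreases in $|x|$, so it does not increase the $p$th moment.

**Lemma 5.** *Let $v,h_0,h_1\in\mathcal V$ with $\inf v>0$, and put $g=h_1-h_0$. Suppose that $g(t,X_t)\ne0$ for almost all $t$, almost surely. Set*
$$
\Gamma_\psi=\frac{\sqrt I}{16}\Big(\int_0^1\frac{g^4}{v^3}(t,X_t)\,dt\Big)^{1/2}.
$$
*There is an admissible noise for $X^n[v,h_1]$ with the following property. If $\varphi_n$ has level $\alpha$ along $X^n[v,h_0]$, then along $X^n[v,h_1]$ with this noise*
$$
\limsup_nE[\varphi_n1_A]\le E\big[\Phi(\Gamma_\psi-z_{1-\alpha})1_A\big]\qquad\text{for all }A\in\mathcal F .
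$$

*Proof.* **Step 1: the noise under the hypothesis.** Write $X^0=X^n[v,h_0]$, $s_j=(v+\sqrt\omega h_j)^{1/2}$ and $b_\psi=\psi'/\psi$. Let $\xi_0=0$ and
$$
d\xi=\omega^{-1/2}r\,dW+\omega^{-1}r^2b_\psi(\xi)\,dt,\qquad r_t=\frac{s_1(t,X^0_t+2\omega\xi_t)-s_0(t,X^0_t)}{2\sqrt\omega}.
$$
The coefficients are locally Lipschitz for $|\xi|<R$, and $r$ is bounded uniformly in $n$.

By the Dambis–Dubins–Schwarz theorem, $\xi_t=\Xi(\omega^{-1}\int_0^tr^2)$ for a copy $\Xi$ of the diffusion in (F2). So $\xi$ never reaches $\pm R$. Also, $r_t\to\bar r_t=g(t,X_t)/(4\sigma_t)$ uniformly in probability.

Let $\int|G|\psi^2<\infty$, and let $w^n$ converge uniformly in probability to a continuous process $w$. Then, uniformly in $t$,
$$
\int_0^tw^nr^2G(\xi)\,ds\xrightarrow{P}\int G\psi^2\cdot\int_0^tw\,\bar r^2\,ds. \tag{A.5}
$$
For $w^n=1$ this is (F2) after the time change. The general case follows by approximating $w$ with step functions, since $\int r^2|G(\xi)|=O_P(1)$.

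We claim that $u_i=\xi_{t_i}$ is admissible. For $p=\infty$ this is clear. For $p<\infty$, apply (A.5) with $G=|x|^p$ and $w^n=1/\max(r^2,\iota)$, where $\iota>0$. This gives
$$
\int_s^t|\xi|^p\le t-s+R^p\operatorname{Leb}\{\bar r^2\le\iota\}+o_P(1).
$$
The Lebesgue measure tends to zero with $\iota$, by the assumption on $g$. Moreover,
$$
\int_0^1|\xi_t-\xi_{\underline t}|\,dt\le O_P\big((n\omega)^{-1/2}\big)+(n\omega)^{-1}\int_0^1r^2|b_\psi(\xi)|\,dt=o_P(1).
$$
So the integral of $|\xi|^p$ may be replaced by its Riemann sum, and (2.2) holds. Denote the resulting data by $Z^0$.

**Step 2: change of measure.** The process $X'=X^0+2\omega\xi$ satisfies
$$
dX'=a(t,X')\,dt+s_1(t,X')(dW+\gamma\,dt),\qquad\gamma=\frac{2r^2b_\psi(\xi)+a(t,X^0)-a(t,X')}{s_1(t,X')}.
$$
The difference of the drifts is $O(\omega)$. Since $\int b_\psi\psi^2=0$ and $\int b_\psi^2\psi^2=I/4$, (A.5) gives
$$
\sup_t\Big|\int_0^t\gamma\,ds\Big|\xrightarrow{P}0,\qquad\int_0^t\gamma^2ds\xrightarrow{P}\frac I{256}\int_0^t\frac{g^4}{v^3}(s,X_s)\,ds. \tag{A.6}
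$$
The variable $\Gamma_\psi$ is bounded. Choose a constant $K_0\ge\Gamma_\psi^2+1$ and put
$$
T=1\wedge\inf\Big\{t:\int_0^t\gamma^2\ge K_0\Big\},\qquad L_n=\exp\Big(-\int_0^T\gamma\,dW-\frac12\int_0^T\gamma^2dt\Big).
$$
Then $EL_n=1$, $EL_n^2\le e^{K_0}$ and $P(T<1)\to0$. By (A.6) and (F1), $L_n$ converges stably to
$$
L=\exp(\Gamma_\psi\mathcal Z-\Gamma_\psi^2/2),
$$
where $\mathcal Z$ is standard normal and independent of $\mathcal F$.

Under $Q_n=L_n\cdot P$, the process $W'=W+\int_0^{\cdot\wedge T}\gamma\,dt$ is a Brownian motion. Events whose $P$-probability tends to zero also have $Q_n$-probability tending to zero.

**Step 3: the noise under the alternative.** Substitute $X^0=X'-2\omega\xi$ and $dW=dW'-\gamma\,dt$. Up to time $T$, the pair $(X',\xi)$ then solves a closed system driven by $W'$, with coefficients that are locally Lipschitz on $\mathbb R\times(-R,R)$.

Let $(X^1,\xi^1)$ solve the same system driven by $W$, and define $T^1$ in the same way as $T$. The first equation of the system shows that $X^1=X^n[v,h_1]$. By pathwise uniqueness, the $P$-law of $(W,X^1,\xi^1)$ stopped at $T^1$ equals the $Q_n$-law of $(W',X',\xi)$ stopped at $T$, jointly with these times.

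Hence $u^1_i=-\xi^1_{t_i}1_{\{t_i\le T^1\}}$ is admissible, and $P(T^1<1)\to0$. Denote the resulting data by $Z^1$. The identity $X'-\omega\xi=X^0+\omega\xi$ links them to $Z^0$. For bounded Lipschitz $\chi\ge0$ on $C[0,1]$ it gives
$$
E[\varphi_n(Z^1)\chi(W)]=E[L_n\varphi_n(Z^0)\chi(W')]+o(1)=E[L_n\varphi_n(Z^0)\chi(W)]+o(1),
$$
where the last step uses (A.6).

**Step 4: the Neyman–Pearson bound.** Put $\ell=\exp(\Gamma_\psi z_{1-\alpha}-\Gamma_\psi^2/2)$. Then $L_n\varphi_n\le(L_n-\ell)_++\ell\varphi_n$. Condition (2.3) extends from indicators to bounded non-negative random variables. Stable convergence and uniform integrability of $L_n$ thus yield
$$
\limsup_nE[\varphi_n(Z^1)\chi(W)]\le E\big[\chi(W)\{(L-\ell)_++\alpha\ell\}\big]=E\big[\chi(W)\Phi(\Gamma_\psi-z_{1-\alpha})\big].
$$
Both $Z^1$ and $\Gamma_\psi$ are functions of $W$. The lemma follows by approximating $P(A\mid W)$ in $L^1(P)$ by variables $\chi(W)$. $\square$

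*Theorem 2(a).* Fix $\vartheta$. Since $v_\theta>0$, the subsets of $[0,1]\times\Omega$ on which $(h-v_{\vartheta+y\theta})(t,X_t)=0$ are disjoint for different $y\in\mathbb R$. All but countably many of them are therefore null sets.

So Lemma 5 applies with $v=v_\theta$, $h_0=v_\vartheta$ and $h_1=h$ for a dense set of $\vartheta$. The sequence $X^n[v_\theta,v_\vartheta]$ satisfies $H_0$ with $\theta_n=\theta+\sqrt\omega\,\vartheta$. We obtain $\beta\le\Phi(\Gamma_\psi-z_{1-\alpha})$ almost surely. Now take the infimum over a countable dense set of such $\vartheta$ and over a sequence of $\psi$ with $I\to\mathcal I_p$. $\square$

*Theorem 3(b).* Along $X^n[v,yv]$, (3.4) gives
$$
C^n_1=\hat B_1(v)+\sqrt\omega\,(yC_1+o_P(1)).
$$
For $\iota>0$ consider the test that rejects if $\underline C_n>\hat B_1(v)+\iota\sqrt\omega$. It has level $\alpha/2$ along $X^n[v,0]$.

Let $y>0$. On the event $\{\Lambda'+\iota<yC_1\}$ the test rejects whenever $\overline C_n\ge C^n_1$, up to a set of vanishing probability. It therefore guarantees the power $1-\alpha/2$ on this event. Lemma 5 with $g=yv$ shows that
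$$
\frac{\sqrt{\mathcal I_p}}{16}\,y^2\sqrt{C_1}\ge2z_{1-\alpha/2}
$$
almost surely on the event. This inequality is equivalent to $yC_1\ge\Lambda$. Letting $y$ and $\iota$ range over the positive rationals gives $\Lambda'\ge\Lambda$. $\square$

### A.5. Proof of Proposition 1

Write $\kappa_r=\kappa(r/(n\omega))$ and $U_i=\omega u_i$, and let $\|\cdot\|$ be the norm of $L^2(0,\infty)$. For a sequence $V$ put $G_i(V)=\sum_j\kappa_{i-j}(V_j-V_{j-1})$. We split $\hat C^\kappa$ into a price part, a noise part and a cross term.

The price part is a Gaussian quadratic form with mean one, variance $(4\|\kappa\|^2+o(1))\omega$ and eigenvalues of order $O(\omega)$. It is therefore asymptotically normal.

Summation by parts gives $|G_i(U)|\le K\omega$ and $|G_{i+1}(U)-G_i(U)|\le K/n$. A second summation by parts shows that the noise part is $O(\omega)$.

The cross term equals
$$
-2\sum_{i=1}^{n-1}U_i\sum_{j=1}^n(\kappa_{i+1-j}-\kappa_{i-j})(W_{t_j}-W_{t_{j-1}})+O_P(\omega^{3/2}).
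$$
The terms with $j>i$ form a martingale with coefficients bounded by $K\omega$, so they contribute $O_P(\omega)$.

Let $\Pi_i$ be the inner sum over $j\le i$, and choose the admissible noise $u_i=\mp\operatorname{sgn}\Pi_i$. The $\Pi_i$ are centred Gaussian and $O(n\omega)$-dependent. Their variance is $(1+o(1))\|\kappa'\|^2/(n^2\omega)$, except for the first $O(n\omega)$ indices, where it is smaller. By Chebyshev's inequality, the cross term is $\pm(2\sqrt{2/\pi}\,\|\kappa'\|+o_P(1))\sqrt\omega$.

With $z=z_{1-\alpha/2}$, validity therefore forces
$$
y_1,\ y_2\ \ge\ 2\sqrt{2/\pi}\,\|\kappa'\|+2z\|\kappa\| .
$$
Finally, $1=\kappa(0)^2\le2\|\kappa\|\|\kappa'\|$. The inequality between the arithmetic and geometric means now gives
$$
y_1+y_2\ge4(2z)^{1/2}(2/\pi)^{1/4}=(2\pi)^{1/4}\Lambda.\qquad\square
$$

## References

[1] Aït-Sahalia, Y. and Jacod, J. (2014). *High-Frequency Financial Econometrics*. Princeton: Princeton Univ. Press.

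[2] Armstrong, T.B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86** 655–683.

[3] Barndorff-Nielsen, O.E., Hansen, P.R., Lunde, A. and Shephard, N. (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. *Econometrica* **76** 1481–1536.

[4] Brutsche, J. and Riepl, L. (2026). Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668.

[5] Bull, A.D. (2017). Semimartingale detection and goodness-of-fit tests. *Ann. Statist.* **45** 1254–1283.

[6] Chong, C.H., Delerue, T. and Li, G. (2021). When frictions are fractional: Rough noise in high-frequency data. arXiv:2106.16149.

[7] Da, R. and Xiu, D. (2021). When moving-average models meet high-frequency data: Uniform inference on volatility. *Econometrica* **89** 2787–2825.

[8] Dette, H. and Podolskij, M. (2008). Testing the parametric form of the volatility in continuous time diffusion models—a stochastic process approach. *J. Econometrics* **143** 56–73.

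[9] Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

[10] Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Statist.* **5** 225–242.

[11] Hansen, L.P. and Scheinkman, J.A. (1995). Back to the future: Generating moment implications for continuous-time Markov processes. *Econometrica* **63** 767–804.

[12] Hansen, P.R. and Lunde, A. (2006). Realized variance and market microstructure noise. *J. Bus. Econom. Statist.* **24** 127–161.

[13] Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

[14] Jacod, J., Li, Y., Mykland, P.A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: The pre-averaging approach. *Stochastic Process. Appl.* **119** 2249–2276.

[15] Jacod, J., Li, Y. and Zheng, X. (2019). Estimating the integrated volatility with tick observations. *J. Econometrics* **208** 80–100.

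[16] Jacod, J. and Shiryaev, A.N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Berlin: Springer.

[17] Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. New York: Springer.

[18] Kalnina, I. and Linton, O. (2008). Estimating quadratic variation consistently in the presence of endogenous and diurnal measurement error. *J. Econometrics* **147** 47–59.

[19] Li, Y. and Mykland, P.A. (2007). Are volatility estimators robust with respect to modeling assumptions? *Bernoulli* **13** 601–622.

[20] Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.* **125** 401–427.

[21] Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* **39** 772–802.

[22] Rosenbaum, M. (2009). Integrated volatility and round-off error. *Bernoulli* **15** 687–720.

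[23] Vetter, M. and Dette, H. (2012). Model checks for the volatility under microstructure noise. *Bernoulli* **18** 1421–1447.
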